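# Foresighted Link Formation in Epidemic Networks: A Unique Dynamic Equilibrium Path for Homogeneous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who choose their links during an epidemic must forecast it, and its course depends on everyone's choices. Xu showed that the Susceptible-Infected-Susceptible (SIS) link formation game has a unique conjectural equilibrium, in which agents use constant strategies and behave as though the steady state had been reached. We remove both restrictions. For a continuum of homogeneous agents with any increasing concave utility, the fully dynamic game has exactly one Nash equilibrium path from each positive initial infection level. Above the epidemic threshold, this path approaches the conjectural equilibrium monotonically and exponentially fast. We then study $N$ agents who observe at least the infection level, above the threshold and with strongly concave utility. Every Nash equilibrium whose link numbers are bounded away from zero follows the same path for an exponentially long time, with mean square error of the optimal order $1/N$. Homogeneity cannot be dropped: with two curing rates and a piecewise linear utility, a unique conjectural equilibrium can coexist with a self-fulfilling outbreak.

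## I. Introduction

A link brings benefits, and it also carries infection. An agent who decides how many links to keep is therefore trading present benefit against future health. What health is worth depends on the future of the epidemic, which the agents determine together.

Xu [1] modeled this as a game on an SIS epidemic. The main theorem of [1] states that the game has a unique conjectural equilibrium (CE), which is symmetric and endemic. In a CE, agents respond to the limiting infection level, so their forecasts are wrong throughout the transient. The same holds for the best response dynamics of [1], in which agents expect the current level to last forever.

Correct forecasts raise a new difficulty. An agent who expects more infection later values its health less, and so forms more links now. Pessimism could thus be self-fulfilling, and a unique steady state need not imply a unique equilibrium. This paper determines what happens.

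- **Uniqueness (Theorem 1).** For a continuum of homogeneous agents, the equilibrium path is unique among all time-dependent, history-dependent, randomized and asymmetric strategies. No smoothness or smallness condition is needed. Above the epidemic threshold, the path converges to the CE at an explicit exponential rate.
- **Finite populations (Theorems 2–4).** If agents see only their own health, all approximate equilibria approach this path as $N\to\infty$. Suppose instead that they see the infection level, that utility is strongly concave, and that the epidemic is above threshold. Then infection survives for an exponentially long time in every Nash equilibrium. If link numbers are also bounded away from zero, the mean square distance to the path is $O(1/N)$ over an exponentially long period, and this order is optimal.
- **Heterogeneity (Theorem 5).** Uniqueness of the CE extends to agents with different curing rates [1]. Uniqueness of the equilibrium path does not, as we show with a piecewise linear utility.

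Section II reviews related work and Section III gives the model. Section IV solves the problem of a single agent. Section V proves the main theorem. Sections VI and VII treat finite and heterogeneous populations, and Section VIII concludes.

## II. Related Work

Much work on strategic behavior under reinfection concerns learning rules [2], [3] or steady states [1], [4]. The closest precedent for Theorem 1 is Toxvaerd [5], who characterizes the equilibrium of forward-looking agents in an SIS model with a linear prevention cost. We claim no novelty for the description of the path in that linear case. Theorem 1 covers every increasing concave utility and also controls approximate equilibria.

Dynamic distancing games without reinfection were studied by Reluga [6]. Elie, Hubert and Turinici [7] prove existence for an SIR game and leave uniqueness open. Olson and Reluga [8] prove uniqueness for an undiscounted SI game with threshold-linear costs, and describe the general question as unresolved. Our price of a link plays the role of their decision potential. McAdams, Song and Zou [9] obtain both uniqueness and multiplicity results in a different model with population turnover.

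Uniqueness in mean field games is usually derived from the monotonicity condition of Lasry and Lions [10]. Their theorem does not apply here, because the population state multiplies the control in the infection rate. A recent result for non-separable finite-state games [11] assumes a finite horizon, monotonicity and regularity. Our proof adapts the Lasry–Lions idea of pairing a difference of states with a difference of values. We add a logarithmic term, which produces the classical Volterra function $z-1-\ln z$.

Convergence rates for finite-state games are known for Markov equilibria on a finite horizon, when the horizon is short [12] or the master equation has a regular solution [13], [14]. In general, $N$-player equilibria need not converge to mean field equilibria [15]. Lacker [16] proved that closed-loop equilibria of diffusion games have weak mean field equilibria as their limit points. From [16] and from Fudenberg, Levine and Pesendorfer [17] we borrow the idea that noise makes the average player's influence small. Theorem 4 allows private histories and gives a rate that holds for exponentially long times.

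## III. Model

### A. Setting

An agent is healthy ($X_t=0$) or infected ($X_t=1$), and $\theta_t$ is the infected fraction. A healthy agent who keeps $a\in\mathcal A=[a_0,W]$ links earns utility at rate $u(a)$ and is infected at rate $\beta\theta_ta$. An infected agent earns nothing and is cured at rate $\delta$. The discount rate is $\rho$.

Throughout, $\beta,\delta,\rho>0$ and $0\le a_0<W$. The function $u$ is continuous, concave and strictly increasing on $[0,W]$, with $u(0)=0$.

The model of [1] has $a_0=0$, $u''<0$, $u'(W)=0$ and $\beta W>\delta$. There $W$ is the number of links wanted in the absence of infection, and we build this cap into the action set. A positive $a_0$ represents unavoidable contacts. A piecewise linear $u$ represents randomization between integer numbers of links.

### B. Strategy and long-term utility

We describe a continuum population by an agent drawn from it at random. A *profile* is a process $(X_t,a_t)$ on a filtered probability space, with $a$ predictable and $\mathcal A$-valued, such that $X$ has the intensities above and $\theta_t=\mathbb P(X_t=1)$. The filtration may contain the agent's identity, history and private randomization. With $m_t=\mathbb E[(1-X_t)a_t]$,

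$$\dot\theta=\theta(\beta m-\delta),\qquad\text{so}\qquad \theta_t\ge\theta_0e^{-\delta t}.\tag{1}$$

The long-term utility is

$$J=\mathbb E\int_0^\infty e^{-\rho t}(1-X_t)u(a_t)\,dt .$$

### C. Solution concept

**Definition 1.** The *exploitability* $\varepsilon$ of a profile is the largest increase in $J$ obtainable by changing the strategy while the path $(\theta_t)$ and the law of $X_0$ stay fixed. A profile with $\varepsilon=0$ is a *Nash equilibrium*.

## IV. Best Responses to a Fixed Epidemic

For a price $p$ per link, define

$$H(p)=\max_{a\in\mathcal A}\{u(a)-pa\},\qquad r(p,a)=H(p)-u(a)+pa\ge0 .$$

We call $r$ the *regret*. The function $H$ is nonincreasing and $W$-Lipschitz. Let $A(p)$ be the interval of maximizers, so that $A(0)=\{W\}$. If $p<p'$, every element of $A(p)$ is at least every element of $A(p')$. For strictly concave $u$, $A$ is a continuous function.

**Proposition 1.** *For a continuous path $\theta$ in $[0,1]$, the equation*

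$$\dot D=(\rho+\delta)D-H(p),\qquad p=\beta\theta D,\tag{2}$$

*has a unique bounded solution, and $0\le D\le D_{\max}:=u(W)/(\rho+\delta)$. The solutions for two paths satisfy*

$$|D_t-\bar D_t|\le\beta WD_{\max}\int_t^\infty e^{-(\rho+\delta)(v-t)}|\theta_v-\bar\theta_v|\,dv.\tag{3}$$

*Any strategy played against $\theta$ falls short of the optimal utility by exactly*

$$\int_0^\infty e^{-\rho t}R_t\,dt,\qquad R_t=\mathbb E[(1-X_t)r(p_t,a_t)].\tag{4}$$

*Proof.* The bounded solutions of (2) are the fixed points of

$$D\mapsto\int_t^\infty e^{-(\rho+\delta+\beta W)(v-t)}\big[H(\beta\theta_vD_v)+\beta WD_v\big]\,dv.\tag{5}$$

The bracket is nondecreasing and $\beta W$-Lipschitz in $D_v$. So (5) is a contraction in the supremum norm, and it preserves the range $[0,D_{\max}]$.

The difference $Y=D-\bar D$ solves $\dot Y=kY-f$ with $\rho+\delta\le k\le\rho+\delta+\beta W$ and $|f|\le\beta WD_{\max}|\theta-\bar\theta|$. This gives (3).

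Put $V_t=\int_t^\infty e^{-\rho(v-t)}H(p_v)\,dv$. For any strategy, $x_t=\mathbb P(X_t=1)$ satisfies $\dot x=\beta\theta m-\delta x$. Hence

$$\frac{d}{dt}\big[e^{-\rho t}(V-xD)\big]=-e^{-\rho t}\big[(1-x)H(p)+pm\big]=-e^{-\rho t}\big(\mathbb E[(1-X)u(a)]+R\big).$$

Thus $J=V_0-x_0D_0-\int_0^\infty e^{-\rho t}R_t\,dt$. The strategy $a_t=\max A(p_t)$ has $R=0$, which proves (4). ∎

Here $D_t$ is the value of being healthy rather than infected, and $p_t$ is the resulting price of a link.

For a constant path $\theta$, the price is the root $q(\theta)$ of $(\rho+\delta)q=\beta\theta H(q)$, which is continuous and strictly increasing in $\theta$. When $\beta W>\delta$, a CE is a pair with

$$a^*\in A(q(\theta^*)),\qquad\beta a^*(1-\theta^*)=\delta,\qquad\theta^*>0.\tag{6}$$

There is exactly one such pair. Indeed, the interval-valued map $\theta\mapsto\beta(1-\theta)A(q(\theta))$ has a closed graph, runs from $\beta W$ to $0$, and is strictly decreasing while positive. Under the assumptions of [1], $q(\theta^*)=u'(a^*)$, and (6) becomes the equation of [1, Theorem 1]:

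$$\frac{u(a^*)}{u'(a^*)}-a^*=\frac{\rho+\delta}{\beta-\delta/a^*}.$$

## V. Epidemics with Strategic Agents

### A. A comparison identity

The following identity compares an arbitrary population with one that acts optimally.

**Lemma 1.** *Let $\theta,\bar\theta\in(0,1]$, $z=\theta/\bar\theta$, $p=\beta\theta D$ and $\bar p=\beta\bar\theta\bar D$. Let $\bar a\in A(\bar p)$ and $\bar m=(1-\bar\theta)\bar a$. For a measure $\nu$ on $\mathcal A$ of mass $1-\theta$, let $m$, $R$ and $\bar R$ be the integrals of $a$, $r(p,a)$ and $r(\bar p,a)$. Then*

$$Q:=\beta(zD-\bar D)(m-\bar m)-(z-1)H(p)+H(\bar p)\ln z$$

*satisfies*

$$Q=\frac{R-\bar R-(1-\bar\theta)\,r(p,\bar a)}{\bar\theta}-(z-1-\ln z)H(\bar p).$$

*In particular, if $H(\bar p)\ge h>0$, then*

$$Q\le\frac R{\bar\theta}-\bar R-\frac h2(\theta-\bar\theta)^2.\tag{7}$$

*Proof.* Write $\Delta H=H(p)-H(\bar p)$. Since $r(\bar p,\bar a)=0$,

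$$R-\bar R=(1-\theta)\Delta H+(p-\bar p)m,$$

$$(1-\bar\theta)r(p,\bar a)=(1-\bar\theta)\Delta H+(p-\bar p)\bar m .$$

Subtract, divide by $\bar\theta$, and use $(p-\bar p)/\bar\theta=\beta(zD-\bar D)$. This gives the identity. For (7), Taylor's formula gives

$$z-1-\ln z\ge\frac{(z-1)^2}{2\max(1,z)^2}\ge\frac{(\theta-\bar\theta)^2}2.\qquad∎$$

### B. Equilibrium and convergence

From now on, put

$$h=\max_{a\in\mathcal A}\frac{\rho\,u(a)}{\rho+\beta a}>0 .$$

**Theorem 1.** *Consider the homogeneous continuum game of Section III, with $\theta_0\in(0,1]$.*

1. *A Nash equilibrium exists, and all Nash equilibria have the same path $\bar\theta$ and price $\bar p$. If $u$ is strictly concave, the equilibrium is unique and symmetric: almost every healthy agent keeps $\bar a_t=A(\bar p_t)$ links at almost every time.*

2. *Every profile that starts at $\theta_0$ and has exploitability $\varepsilon$ satisfies*
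$$\int_0^\infty e^{-(\rho+\delta)t}(\theta_t-\bar\theta_t)^2\,dt\le\frac{2\varepsilon}{h\theta_0}.$$

3. *There is a strictly increasing function $P$, independent of $\theta_0$, with $\bar p_t=P(\bar\theta_t)$.*

4. *If $\beta W\le\delta$, then $\bar\theta_t\le\theta_0/(1+\delta\theta_0t)$. If $\beta W>\delta$, then $\bar\theta_t$ converges monotonically to $\theta^*$, and*
$$\Big|\frac1{\bar\theta_t}-\frac1{\theta^*}\Big|\le e^{-(\beta a^*-\delta)t}\Big|\frac1{\theta_0}-\frac1{\theta^*}\Big| .$$
*In this case $\bar a_t\to a^*$ if $u$ is strictly concave.*

*Proof.* **Existence.** We use the Kakutani–Fan–Glicksberg theorem [18]: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Let $\mathcal K$ be the set of measurable $a:[0,\infty)\to\mathcal A$, with the weak topology of $L^2(e^{-t}dt)$. It is compact, convex and metrizable. For $a\in\mathcal K$, solve (1) with $m=(1-\theta)a$, and let $p[a]$ be the resulting price.

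The function $w=1/\theta-1$ solves $\dot w=(\delta-\beta a)w+\delta$, so it depends on $a$ only through the integrals $\int_0^ta$. Weak convergence of $a$ therefore gives pointwise convergence of $\theta$, and by (3) also of $p[a]$.

Map $a$ to the nonempty convex set

$$\Big\{a'\in\mathcal K:\int_0^\infty e^{-t}r(p[a]_t,a'_t)\,dt=0\Big\}.$$

The integral is convex and norm continuous in $a'$, hence weakly lower semicontinuous. Also, $r$ is uniformly Lipschitz in $p$. So the graph is closed. By (4), a fixed point $\bar a$ is a Nash equilibrium. Denote its path, value gap and price by $\bar\theta,\bar D,\bar p$.

**A bound on the price.** Let $p_+=\beta h/\rho$. The definition of $h$ gives $H(p_+)=h$. By (1) and (2),

$$\dot{\bar p}=(\rho+\beta\bar m)\bar p-\beta\bar\theta H(\bar p).$$

Whenever $\bar p>p_+$, the right side is at least $\rho(\bar p-p_+)$. If this ever occurred, $\bar p$ would be unbounded, contradicting Proposition 1. Hence

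$$u(\bar a_t)\ge H(\bar p_t)\ge h.\tag{8}$$

**Parts 1 and 2.** Take any profile, with path $\theta$, value gap $D$ and exploitability $\varepsilon$. For now its initial state $\theta_0>0$ may differ from $\bar\theta_0$. Put $z=\theta/\bar\theta$ and

$$S=(z-1)D-\bar D\ln z.\tag{9}$$

By (1), $\dot z=\beta z(m-\bar m)$. Together with (2), this gives

$$\dot S=(\rho+\delta)S+Q,$$

where $Q$ is as in Lemma 1 with $\nu=\mathbb P(X_t=0,\ a_t\in\cdot)$.

By (1), $|S_t|=O(e^{\delta t})$, so $e^{-(\rho+\delta)t}S_t\to0$. Also $e^{-\delta t}/\bar\theta_t\le1/\bar\theta_0$. Integrating, and using (4), (7) and (8), we obtain

$$\frac h2\int_0^\infty e^{-(\rho+\delta)t}(\theta_t-\bar\theta_t)^2\,dt\le S_0+\frac{\varepsilon}{\bar\theta_0}.\tag{10}$$

If the initial states agree, then $S_0=0$, which proves part 2. With $\varepsilon=0$ we get $\theta=\bar\theta$, and hence $p=\bar p$. By (4), healthy agents then choose from $A(\bar p_t)$ almost everywhere. This proves part 1.

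**Part 3.** Let $P(x)$ be the initial price of the equilibrium that starts at $x$. By (4), a time shift of an equilibrium is an equilibrium, so $\bar p_t=P(\bar\theta_t)$.

Apply (10) to equilibria with $\theta_0>\bar\theta_0$. The left side is positive, so $S_0>0$. Therefore

$$(z_0-1)D_0>\bar D_0\ln z_0\ge\bar D_0\,\frac{z_0-1}{z_0}.$$

Thus $z_0D_0>\bar D_0$, which says that $P(\theta_0)>P(\bar\theta_0)$.

**Part 4.** If $\beta W\le\delta$, then $\dot{\bar\theta}\le-\delta\bar\theta^2$, and the bound follows.

Let $\beta W>\delta$. By (6), the equilibrium path from $\theta^*$ is constant, and $a^*\in A(P(\theta^*))$. While $\bar\theta>\theta^*$, part 3 gives $\bar a\le a^*$, so

$$\dot{\bar\theta}\le-\beta a^*\bar\theta(\bar\theta-\theta^*).$$

The reverse inequality holds while $\bar\theta<\theta^*$. A path that reaches $\theta^*$ stays there, by uniqueness. Dividing by $\bar\theta^2$ and using $\beta a^*\theta^*=\beta a^*-\delta$ gives the stated rate. Finally, (3) gives $\bar p_t\to q(\theta^*)$, so $\bar a_t\to a^*$ when $A$ is continuous. ∎

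The equilibrium of [1, Theorem 1] is the case $\theta_0=\theta^*$, where it is now unique among all dynamic profiles. From any other initial state, part 3 shows that under the assumptions of [1] the constant strategy $a^*$ is not a Nash equilibrium. It is the long-run limit of the unique one.

Write $\phi_t(x)$ for the equilibrium path from $x$.

**Corollary 1.** *Let $\beta W>\delta$ and $0<\underline\theta\le\theta^*$. For $x,x'\in[\underline\theta,1]$,*

$$|\phi_t(x)-\phi_t(x')|\le\underline\theta^{-1}e^{-\beta u^{-1}(h)\underline\theta\,t}\,|x-x'| .$$

*Proof.* Both paths $\theta,\theta'$ stay in $[\underline\theta,1]$. While $\theta>\theta'$, their actions satisfy $a\le a'$, and $a'\ge u^{-1}(h)$ by (8). Hence

$$\frac d{dt}\ln\frac\theta{\theta'}\le-\beta a'(\theta-\theta')\le-\beta u^{-1}(h)\,\underline\theta\,\ln\frac\theta{\theta'} .$$

Paths that meet coincide afterwards. Now use $|\theta-\theta'|\le|\ln(\theta/\theta')|\le|\theta-\theta'|/\underline\theta$. ∎

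## VI. Finite Populations

There are now $N\ge2$ agents, and $\theta^N_t=\frac1N\sum_iX^i_t$. The initial states are deterministic, with $\theta^N_0\ge\vartheta$ for a fixed $\vartheta>0$. We put $\bar\theta_t=\phi_t(\theta^N_0)$.

Let $\mathcal F$ be the filtration generated by all states and by a random element, drawn at time zero, that holds any exogenous signals and randomization. Agent $i$ uses a strategy $a^i$ that is predictable for its own information $\mathcal F^i\subset\mathcal F$. Its state flips with $\mathcal F$-intensity

$$\lambda^i_t=\beta\theta^N_{t-}a^i_t(1-X^i_{t-})+\delta X^i_{t-}.$$

A profile is an $\varepsilon$-Nash equilibrium if no agent can gain more than $\varepsilon$ by changing its strategy alone. The positive constants $c,C$ below may change between lines. They do not depend on $N$, on time, on the information structure or on the equilibrium.

### A. No observation of the system state

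**Theorem 2.** *Suppose each agent sees only its own health history and an independent private random variable. Let $\gamma=\rho/(2\rho+2\beta W)$. Every $\varepsilon$-Nash equilibrium satisfies*

$$\mathbb E\int_0^\infty e^{-(\rho+\delta)t}(\theta^N_t-\bar\theta_t)^2\,dt\le C(\varepsilon+N^{-\gamma}).$$

*Conversely, the profile in which everyone plays $\bar a$ is a $CN^{-\gamma}$-Nash equilibrium.*

*Proof.* Construct the agents by thinning independent Poisson measures. Give each agent a copy that uses the same strategy and randomness but faces a deterministic path $\theta^\circ$.

Two versions of an agent facing different paths separate at rate at most $\beta W$ times the difference of the paths. Picard iteration therefore gives a unique $\theta^\circ$ equal to the expected infected fraction of the copies.

Keep this $\theta^\circ$ fixed, and allow one agent, together with its copy, to deviate. Let $d(t)=\mathbb E|\theta^N_t-\theta^\circ_t|$. Each agent has separated from its copy by time $t$ with probability at most $\beta W\int_0^td$. Since the copies are independent,

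$$d(t)\le\frac1{2\sqrt N}+\frac1N+\beta W\int_0^td(v)\,dv .$$

So $d(t)$ and each separation probability are at most $\min(1,2N^{-1/2}e^{\beta Wt})$. Using $\min(1,x)\le x^{2\gamma}$, the integral of this bound against $e^{-\rho t}$ is at most $CN^{-\gamma}$.

Each agent's utility is thus within $CN^{-\gamma}$ of its copy's, with or without the deviation. A uniformly chosen copy is then a continuum profile with exploitability at most $\varepsilon+CN^{-\gamma}$. Part 2 of Theorem 1 and the bound on $d$ give the first claim. If everyone plays $\bar a$, then $\theta^\circ=\bar\theta$ and every copy acts optimally, which gives the second. ∎

### B. Observation of the system state

Assume now that each $\mathcal F^i$ contains the filtration $\mathcal G$ generated by $\theta^N$. Agents may also see any other part of $\mathcal F$, and different agents may see different parts. They can then correlate their actions and react to suspected deviations.

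**Theorem 3.** *Let $u$ be strictly concave, let $\beta W>\delta$, and put $\Gamma=\beta u(W)/\rho$. A Nash equilibrium exists. In every Nash equilibrium, almost everywhere,*

$$a^i_t\ge A(\Gamma\theta^N_t)\quad\text{whenever $i$ is healthy}.\tag{11}$$

*There are constants $\underline\theta\in(0,\theta^*]$ and $c_0>0$ such that $\tau=\inf\{t:\theta^N_t<\underline\theta\}$ satisfies*

$$\mathbb P(\tau\le t)\le C(1+t)e^{-c_0N}.\tag{12}$$

*For large $N$, the mean extinction time lies between $e^{cN}$ and $e^{CN}$.*

*Proof.* Suppose all other agents use a rule $\alpha(\theta^N)$. Agent $i$ then faces a discounted control problem with the finite state $(X^i,\theta^N)$. The maximizer in its Bellman equation is unique by strict concavity, is continuous in $\alpha$, and is optimal among all $\mathcal F$-predictable strategies. Brouwer's theorem gives a symmetric equilibrium.

Now take any equilibrium, and let agent $i$ switch to $a'_t=\max(a^i_t,A(\Gamma\theta^N_{t-}))$. Couple the two systems so that they agree until the first additional infection of $i$, at time $\tau'$. This event has intensity $\beta\theta^N(a'-a^i)(1-X^i)$, and it costs at most $u(W)/\rho$. The gain is therefore at least

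$$\mathbb E\int_0^{\tau'}e^{-\rho t}(1-X^i)\big[u(a')-u(a^i)-\Gamma\theta^N(a'-a^i)\big]\,dt .$$

The bracket is positive wherever $a'\ne a^i$. Given the original trajectory, $\tau'>t$ has probability at least $e^{-\beta Wt}$. This forces (11).

Since $A(0)=W$, we can choose $\kappa>1$ and $0<2\underline\theta\le\min(\vartheta,\theta^*)$ with $\beta(1-\theta)A(\Gamma\theta)\ge\kappa\delta$ on $[0,2\underline\theta]$. Let $n=N\theta^N$. When $n\le2\underline\theta N$, infections occur at rate at least $\kappa\delta n$ and cures at rate $\delta n$, so $\kappa^{-n}$ has nonpositive drift. Elsewhere its drift is at most $\kappa\delta N\kappa^{-2\underline\theta N}$. Optional stopping gives

$$\kappa^{-\underline\theta N}\,\mathbb P(\tau\le t)\le(1+\kappa\delta Nt)\,\kappa^{-2\underline\theta N}.$$

This proves (12) and the lower bound on the extinction time. For the upper bound, extinction occurs within any unit interval with conditional probability at least $e^{-\beta WN}(1-e^{-\delta})^N$. ∎

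A finite epidemic always ends. Theorem 3 is the finite counterpart of the persistence found in [1], and it holds whatever rewards and punishments the agents use. The next theorem identifies the course of the epidemic.

**Theorem 4.** *Let $\beta W>\delta$, and let $u(a)+\sigma a^2/2$ be concave on $\mathcal A$ for some $\sigma>0$. Fix $\underline a>0$, and put $\omega(t)=N^{-1}+te^{-c_0N}$. In every Nash equilibrium in which healthy agents keep at least $\underline a$ links, for all $t\ge0$,*

$$\mathbb E(\theta^N_t-\bar\theta_t)^2+\mathbb E\int_t^{t+1}\frac1N\sum_i(1-X^i_v)(a^i_v-\bar a_v)^2\,dv\le C\omega(t).$$

*In every such equilibrium, $\sup_{t\le1}\mathbb E(\theta^N_t-\bar\theta_t)^2\ge c/N$. The constants may depend on $\underline a$.*

*If $a_0>0$ or $u'(0+)>\Gamma$, these conclusions hold for every Nash equilibrium.*

*Proof.* The last assertion follows from the others and (11), with $\underline a=A(\Gamma)>0$.

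We use three standard facts about point processes with bounded intensities [19], [20]. Let $M^j$ be the compensated flip count of agent $j$.

- The intensities and the initial law determine the law of the system.
- Every $\mathcal F$-martingale equals its initial value plus $\sum_j\int Z^jdM^j$, with $Z^j$ predictable.
- Multiplying $\lambda^i$ by a bounded predictable $\ell\ge0$ gives the law whose density process solves $dL=L_-(\ell-1)\,dM^i$, $L_0=1$.

Strong concavity makes $A$ Lipschitz and gives

$$r(p,a)\ge\tfrac\sigma2\,(a-A(p))^2.\tag{13}$$

Write $\theta=\theta^N$ and $y=\theta-\bar\theta$. With $[Y]$ denoting quadratic variation, define

$$I_s[f]=\mathbb E\int_s^\infty e^{-\rho(t-s)}f_t\,dt,\qquad\|f\|_s^2=I_s[f^2],\qquad\mathcal V_s(Y)=\mathbb E\int_s^\infty e^{-\rho(t-s)}\,d[Y]_t .$$

If a bounded semimartingale $Y$ has drift $kY-f$, with $\rho\le k\le C$ and $f$ bounded, then

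$$\|Y\|_s^2+\mathcal V_s(Y)\le C\|f\|_s^2.\tag{14}$$

Indeed, $|Y_t|$ is at most the conditional expectation of $\int_0^\infty e^{-\rho v}|f_{t+v}|\,dv$. Since $\|f_{\cdot+v}\|_s\le e^{\rho v/2}\|f\|_s$, we get $\|Y\|_s\le(2/\rho)\|f\|_s$. Itô's formula for $e^{-\rho t}Y_t^2$ then bounds $\mathcal V_s(Y)$.

**Step 1: a strategy available to everyone.** Insert a conditional expectation given $\mathcal G_t$ in (5). The same contraction argument yields a $\mathcal G$-semimartingale $D\in[0,D_{\max}]$ with drift $(\rho+\delta)D-H(p)$, where $p=\beta\theta D$. Put $g_t=A(p_{t-})$. Every agent can use the strategy $g$.

Define

$$\hat D_t=\mathbb E\Big[\int_t^\infty e^{-\int_t^v(\rho+\delta+\beta\theta g)}u(g_v)\,dv\,\Big|\,\mathcal F_t\Big],$$

$$\hat V_t=\mathbb E\Big[\int_t^\infty e^{-\rho(v-t)}\big(u(g_v)-\beta\theta_vg_v\hat D_v\big)dv\,\Big|\,\mathcal F_t\Big].$$

Since $H(p)=u(g)-\beta\theta gD$ almost everywhere, $\mathbb E[\hat D_t\mid\mathcal G_t]=D_t$. It follows that $V_t:=\mathbb E[\hat V_t\mid\mathcal G_t]$ has $\mathcal G$-drift $\rho V-H(p)$.

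Let $\bar D,\bar V$ be the deterministic functions of Proposition 1 for the path $\bar\theta$. Apply (14) in turn to:

- $D-\bar D$, in the filtration $\mathcal G$, where $|f|\le C|y|$;
- $\hat D-\bar D$, where $f=H(p)-H(\bar p)+\beta\theta g(D-\bar D)$;
- $\hat V-\bar V$, where $f=H(p)-H(\bar p)+\beta\theta g(D-\hat D)$.

This gives

$$\|p-\bar p\|_s^2+\mathcal V_s(D)+\mathcal V_s(\hat D)+\mathcal V_s(\hat V)\le C\|y\|_s^2.\tag{15}$$

Since $\mathcal V_s(\theta)\le C/N$, the Cauchy–Schwarz inequality also gives

$$\mathbb E\int_s^\infty e^{-\rho(t-s)}\,\big|d[\theta,D]_t\big|\le CN^{-1/2}\|y\|_s.\tag{16}$$

**Step 2: the average regret is small.** Put $r^i=(1-X^i)r(p,a^i)$, $R=\frac1N\sum_ir^i$ and $m=\frac1N\sum_i(1-X^i)a^i$. We claim that

$$I_s[R]\le CN^{-1/2}\|y\|_s.\tag{17}$$

Let $J^i_s=I_s[(1-X^i)u(a^i)]$, and apply the product rule to $e^{-\rho t}(V-\theta D)$. The integrals against $dV$ and $dD$ have $\mathcal G$-predictable integrands, so their expectations are given by the $\mathcal G$-drifts. The integral against $d\theta$ is pathwise, and its expectation is given by the $\mathcal F$-drift $\theta(\beta m-\delta)$. The computation in Proposition 1, together with (16), yields

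$$\frac1N\sum_iJ^i_s\le\mathbb E[V_s-\theta_sD_s]-I_s[R]+CN^{-1/2}\|y\|_s.\tag{18}$$

Now let agent $i$ switch to $g$ after time $s$. This multiplies $\lambda^i$ by $\ell$, where $\ell=g/a^i\le W/\underline a$ if $t>s$ and $i$ is healthy, and $\ell=1$ otherwise. Let $L$ be the density process.

For $x\in\{0,1\}$, put $U^x=\hat V-x\hat D$, and write its martingale part as $\sum_j\int Z^{x,j}dM^j$. The $Z^{x,j}$ can be taken bounded, because they are the jumps of bounded processes. The drifts of $U^0$ and $U^1$ are

$$\rho U^0-u(g)-\beta\theta g(U^1-U^0)\qquad\text{and}\qquad\rho U^1-\delta(U^0-U^1).$$

Let $Y_t=U^{X^i_t}_t$ and $x=X^i_{t-}$. When $i$ flips, $Y$ jumps by $U^{1-x}_{t-}+Z^{1-x,i}_t-U^x_{t-}$. So under the new law, after time $s$, the drift of $Y$ is

$$\rho Y-(1-x)u(g)+\lambda^i\big(\ell Z^{1-x,i}-Z^{x,i}\big).$$

The switch changes nothing before $s$ and cannot be profitable. With $\Xi^i=\lambda^i(|Z^{0,i}|+|Z^{1,i}|)$, this gives

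$$J^i_s\ge\mathbb E[\hat V_s-X^i_s\hat D_s]-C\,I_s[L\,\Xi^i].\tag{19}$$

To remove $L$, let $\psi(l)=l\ln l-l+1$. For each $\iota>0$ there is $K_\iota$ such that

$$l\le\iota\psi(l)+K_\iota\qquad\text{for all }l\ge0.\tag{20}$$

By $\psi(\ell)\le(\ell-1)^2$, $a^i\ge\underline a$ and (13), we have $\lambda^i\psi(\ell)\le Cr^i$. Since $r^i$ is bounded, (20) with a small $\iota$ gives

$$\frac d{dt}\mathbb E\psi(L_t)=\mathbb E\big[L_t\lambda^i_t\psi(\ell_t)\big]\le\frac\rho2\,\mathbb E\psi(L_t)+C\,\mathbb Er^i_t .$$

As $L_s=1$, Gronwall's inequality yields $I_s[\psi(L)]\le CI_s[r^i]$. Since $\Xi^i$ is bounded, a second use of (20), with $\iota$ small enough, turns (19) into

$$J^i_s\ge\mathbb E[\hat V_s-X^i_s\hat D_s]-\tfrac12I_s[r^i]-C\,I_s[\Xi^i].$$

Average over $i$. The first term becomes $\mathbb E[V_s-\theta_sD_s]$, because $\theta_s$ is $\mathcal G_s$-measurable. For the last term, note that $\mathcal V_s(U^x)=I_s[\sum_j\lambda^j(Z^{x,j})^2]$. Cauchy–Schwarz and (15) therefore give

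$$\frac1N\sum_iI_s[\Xi^i]\le CN^{-1/2}\|y\|_s .$$

Comparison with (18) proves (17).

**Step 3: small regret controls the path.** We may assume $N\ge2/\underline\theta$, since the upper bounds are trivial for bounded $N$. We have $\omega(s+v)\le C(1+v)\omega(s)$. Hence (12) gives

$$\mathbb P(\tau\le s+v)\le C(1+v)\,\omega(s),\qquad\mathbb Ee^{-\rho(\tau-s)^+}\le C\omega(s).\tag{21}$$

On $\{\tau>s\}$, restart the continuum equilibrium from the current state: $\tilde\theta_t=\phi_{t-s}(\theta_s)\ge\underline\theta$. Form $S$ as in (9), with this equilibrium as the reference. Define $Q$ and $\tilde R$ as $Q$ and $\bar R$ in Lemma 1, where $\nu$ gives mass $1/N$ to the action of each healthy agent.

Then $S_s=0$, and $S$ is bounded up to and including time $\tau$. Itô's formula adds two terms to the deterministic computation. One is $d[\theta,D]/\tilde\theta$. The other is a drift of order $1/N$ from the logarithm, since $\theta\ge\underline\theta/2$ and $\theta$ makes jumps of size $1/N$ at rate $O(N)$. Taking expectations as in (18),

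$$\mathbb E\big[1_{\tau>s}\,e^{-(\rho+\delta)(\tau-s)}S_\tau\big]=\mathbb E\int_s^{\tau\vee s}e^{-(\rho+\delta)(t-s)}\Big\{\big(Q_t+O(N^{-1})\big)dt+\frac{d[\theta,D]_t}{\tilde\theta_t}\Big\}.$$

Put $\eta_s=N^{-1/2}\|y\|_s+\omega(s)$. By (7), (8), (16), (17) and (21),

$$\mathbb E\int_s^{\tau\vee s}e^{-(\rho+\delta)(t-s)}\big[(\theta_t-\tilde\theta_t)^2+\tilde R_t\big]dt\le C\eta_s .$$

By (13), the drift $b$ of $\theta-\tilde\theta$ satisfies $b^2\le C[(\theta-\tilde\theta)^2+\tilde R]$. Over a period of length $T$, its martingale part has variance at most $CT/N$. Using (21) again, for $s\le t\le s+T$,

$$\mathbb E\Big[1_{\tau>s}\int_s^{s+T}b_v^2\,dv\Big]+\mathbb E\big[1_{\tau>s}(\theta_t-\tilde\theta_t)^2\big]\le C_T\,\eta_s.\tag{22}$$

**Step 4: closing the estimate.** By Corollary 1, fix $T\ge1$ so that $\phi_T$ is $\frac12$-Lipschitz on $[\underline\theta,1]$. Let $f(t)=(\mathbb Ey_t^2)^{1/2}$. From (21) and (22),

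$$f(s+T)\le\tfrac12f(s)+C\sqrt{\eta_s},\qquad f(t)\le C\sqrt{\eta_0}\quad(t\le T).$$

Let $F=\sup_tf(t)/\sqrt{\omega(t)}$, which is at most $\sqrt N$. Then $\|y\|_s\le CF\sqrt{\omega(s)}$, so $\eta_s\le C(1+F)\omega(s)$. Since $\omega$ is increasing,

$$F\le\tfrac12F+C\sqrt{1+F}.$$

Hence $F\le C$, which is the bound on the path. The bound on the actions follows from (13), (17), (15) and $|g-\bar a|\le C|p-\bar p|$.

For the lower bound, take $s=0$ in (22), so that $\mathbb E\int_0^1b^2\le C/N$. Cures alone give $\mathbb E[\theta]_1\ge\delta\vartheta e^{-\delta}/N$. Put $K=N\sup_{t\le1}\mathbb Ey_t^2$. The identity

$$\mathbb Ey_1^2=2\,\mathbb E\int_0^1y_tb_t\,dt+\mathbb E[\theta]_1$$

gives $K+C\sqrt K\ge\delta\vartheta e^{-\delta}$. So $K\ge c$. ∎

By Theorems 1 and 4, these equilibria satisfy $\mathbb E(\theta^N_t-\theta^*)^2\le C/N$ whenever $C\ln N\le t\le e^{c_0N/2}$. The CE therefore describes the long endemic phase of the finite stochastic game, even though no agent holds the conjecture on which it is based.

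## VII. Heterogeneous Agents

Return to the continuum. As in [1], a fraction $w_k$ of the agents has curing rate $\delta_k$, while $u$, $\beta$ and $\rho$ are common. Let $x_k$ be the infected fraction of type $k$, so that $\theta=\sum_kw_kx_k$. Proposition 1 applies to each type, with its own value gap $D_k$, price $p_k$ and stationary price $q_k$.

An endemic CE solves

$$\sum_k\frac{w_k\beta a_k}{\delta_k+\beta a_k\theta}=1,\qquad a_k\in A(q_k(\theta)).$$

The left side is strictly decreasing in $\theta$ while positive. So the CE infection level is unique, as in [1, Theorem 3].

**Theorem 5.** *There is a game with two curing rates and a common concave, piecewise linear utility that has a unique CE, but at least two Nash equilibrium paths starting from the CE state.*

*Proof.* Take

$$\beta=32,\quad\rho=1,\quad(\delta_1,\delta_2)=(1,72),\quad(w_1,w_2)=\big(\tfrac1{28},\tfrac{27}{28}\big).$$

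Let $\mathcal A=[0,2]$ and $u(a)=\min\{a,\,1+\pi(a-1)\}$. The slope $\pi\in(\frac12,\frac23)$ will be chosen below. Two links are optimal when $p\le\pi$. One link is optimal when $\pi\le p\le1$, and there $H(p)=1-p$.

Proposition 1 gives $p_2\le64\theta/73$. So type 2 strictly prefers two links whenever $\theta\le\frac12$, which holds on both paths below.

*The stationary path.* The actions $(1,2)$ have the rest point $x^*=(\frac45,\frac1{10})$, with $\theta^*=\frac18$. There $D_1=\frac16$ and $p_1=\frac23\in(\pi,1)$. Both types have unique best responses. So this is the unique CE, and remaining at $x^*$ is a Nash equilibrium.

*An outbreak.* Start at $x^*$. Let type 1 keep two links on a short interval $[0,\Delta]$ and one link afterwards, while type 2 always keeps two. The resulting path does not depend on $\pi$.

Put $\xi_k=w_k(x_k-x_k^*)$. At time $\Delta$ we have $\xi=(\Delta/35,0)+O(\Delta^2)$. After that time, the linearized dynamics are

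$$\dot\xi_1=\tfrac8{35}(\xi_1+\xi_2)-5\xi_1,\qquad\dot\xi_2=\tfrac{1944}{35}(\xi_1+\xi_2)-80\xi_2 .$$

Let $\zeta=\xi_1+\xi_2$ for the linearized solution starting at $(1,0)$. Its Laplace transform is

$$\hat\zeta(s)=\frac{s+80}{s^2+\frac{1023}{35}s+104}.$$

The poles are $-\mu_1,-\mu_2$, with $0<\mu_1<\mu_2<80$. Hence $\zeta(t)=c_1e^{-\mu_1t}-c_2e^{-\mu_2t}$ with $c_1,c_2>0$. The rest point is exponentially stable, so

$$\theta_{\Delta+t}=\tfrac18+\tfrac{\Delta}{35}\,\zeta(t)+O(\Delta^2),$$

uniformly in $t\ge0$, and likewise for the time derivative.

On $[\Delta,\infty)$, let $D_1$ be the bounded solution of $\dot D_1=(2+32\theta)D_1-1$, and put $p_1=32\theta D_1$. These functions also do not depend on $\pi$. Expanding them gives, with the same uniformity,

$$p_1(\Delta+t)=\tfrac23+\tfrac{16\Delta}{105}\,\chi(t)+O(\Delta^2),\qquad\chi(t)=\zeta(t)-4\int_0^\infty e^{-6v}\zeta(t+v)\,dv .$$

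We have

$$\chi(0)=1-4\hat\zeta(6)=-\tfrac{501}{5519}<0 .$$

Also $\chi(t)=c_1'e^{-\mu_1t}-c_2'e^{-\mu_2t}$, where $c_j'=c_j(2+\mu_j)/(6+\mu_j)>0$. So $\chi$ has a single zero $t_1$ and is positive after it. On $[0,t_1]$,

$$\chi'=-\mu_1\chi+(\mu_2-\mu_1)c_2'e^{-\mu_2t}>0 .$$

For small $\Delta$ it follows that $\frac12<p_1(\Delta)<\frac23$, and that $p_1(\Delta)\le p_1(t)<1$ for all $t\ge\Delta$.

Now choose $\pi=p_1(\Delta)$. Then $D_1$ solves (2) on $[\Delta,\infty)$. It is therefore the true value gap there, and one link is optimal for type 1.

Extend $D_1$ to $[0,\Delta]$ by (2). On this interval $D_1=\frac16+O(\Delta)$ and $p_1=\frac23+O(\Delta)$. Thus $\dot D_1=2D_1-H(p_1)=O(\Delta)$, while $\dot\theta=\frac1{35}+O(\Delta)$. So $p_1$ increases on $[0,\Delta]$ up to the value $\pi$, and two links are optimal there. By (4), the outbreak is a second Nash equilibrium. ∎

In this example, the agents who recover slowly expect an outbreak and briefly form more links. Those who recover quickly amplify the extra infection after a delay, which confirms the expectation. Theorem 1 shows that this cannot happen when all agents are alike.

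## VIII. Conclusions

For homogeneous agents, the link formation game has a single equilibrium path. Above the epidemic threshold, the conjectural equilibrium of [1] is its long-run limit. Under the assumptions of Theorem 4, the same path describes finite populations with the optimal error $O(1/N)$ for an exponentially long time. With different curing rates, a unique steady state no longer determines the outcome.

Several questions remain. Theorem 4 does not cover equilibria in which links come arbitrarily close to a complete shutdown, where a single infection could expose a deviation. We do not claim that the exponent in Theorem 2 is optimal. The utility in Theorem 5 has a kink, and we have not treated smooth heterogeneous examples or determined whether all heterogeneous equilibria converge to the CE.
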